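\documentclass[10pt]{article}
\usepackage[margin=1.4in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\calE{\mathcal{E}}
\def\calG{\mathcal{G}}
\def\calM{\mathcal{M}}
\def\calP{\mathcal{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Traps and Coverage Guarantees\\ for Energy Distance Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particles that descend the energy distance are observed to reach their
target distribution, and it has been an open question whether the
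corresponding gradient flow always does. We show that it does not in any
dimension $d\geq5$: an open and dense set of targets has stable spurious
local minima. The construction turns unstable equilibria into stable ones
by splitting them repeatedly. It needs very little smoothness, and applies
to Sobolev discrepancies as soon as their order exceeds $5/2$. We also
prove a guarantee that holds at every local minimum in every dimension.
In particular, the fraction of the data that can be left far behind is at
most $1-1/\sqrt2$.
\end{abstract}

\section{Introduction}

A simple way to build a generative model is to start from a cloud of
particles and to move them along the gradient of a Maximum Mean Discrepancy
(MMD) to the data~\cite{arbel}. With a Gaussian kernel, this procedure
often stalls. With the kernel $-|x-y|$, whose MMD is the \emph{energy
distance}~\cite{szekely}, it works well enough to generate
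images~\cite{hertrich-sliced}. In dimension one, this success is explained
by the displacement convexity of the loss~\cite{hertrich-line}.

This convexity is lost in higher dimensions. Whether the flow still
converges to its target is a question put forward by Boufad\`ene and
Vialard~\cite{boufadene}, who report that global convergence is observed
numerically, and who prove it for the Coulomb kernel on closed manifolds.
Rosenzweig, Slep\v{c}ev and Wang~\cite{rosenzweig} develop the theory of the
flow on $\R^d$ for the kernels $-|x-y|^q$, $0<q<2$, and show that there is
no universal convergence rate. Chizat, Colombo, Colombo and
Fern\'andez-Real~\cite{chizat} study the Sobolev discrepancies
$\dot H^{-s}$ on the torus, where the energy distance corresponds to
$s=(d+1)/2$. For $s>1$ they prove convergence from initial conditions close
to the target, and leave open whether this restriction is necessary. Lin and
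Rigollet~\cite{lin} obtain global results when the target is uniform. On the
negative side, there are symmetric examples for smoothed
kernels~\cite{rux}, and stable spurious equilibria for a different
criterion, the sliced Wasserstein distance~\cite{sliced}.

This work answers the convergence question negatively and bounds the extent
of the failure.
\begin{itemize}
\item When $d+q>5$, an open and dense set of targets has spurious local
  minima. When also $q\geq1$, the flow stays away from these targets
  forever for an open set of initial conditions. This covers the energy
  distance in all dimensions $d\geq5$, and both distributions can be
  Gaussian mixtures.
\item On the torus $\T^d$, $d\geq2$, the $\dot H^{-s}$ flow can fail to
  converge between smooth positive densities for every $s$ such that
  $5/2<s\leq d/2+2$.
\item A local minimum can ignore a fixed fraction of the data, however
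  distant, when $d+q>5$. It cannot when $d+q\leq4$, and this fraction never
  exceeds $1-2^{q/2-1}$.
\end{itemize}
For each exponent $q$, this decides whether distant data can be ignored in
all dimensions $d\geq2$ but one. For the energy distance, the case that we
leave open is $d=4$.

Section~\ref{sec:ed} defines the loss, its local minima, and its flow.
Section~\ref{sec:split} describes the main construction, which produces
stable equilibria for any kernel with a suitable singularity.
Section~\ref{sec:traps} applies this construction to the energy distance and
to the Sobolev discrepancies, and shows that the equilibria trap the flow.
Section~\ref{sec:coverage} establishes the guarantee satisfied by all local
minima.

\section{The energy distance and its flow}
\label{sec:ed}

\subsection{Setup}

Fix $0<q<2$ and let $\calP_q$ be the set of probability measures on $\R^d$
with a finite moment of order $q$. The representation
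\begin{equation}\label{eq:levy}
  |x|^q=c_{d,q}\int(1-\cos\xi\cdot x)\,|\xi|^{-d-q}\,d\xi
\end{equation}
shows that the following expression defines a Hilbertian
distance~\cite{szekely}:
\begin{equation}\label{eq:ed}
  \calE(\mu,\nu)^2=-\iint|x-y|^q\,d(\mu-\nu)(x)\,d(\mu-\nu)(y)
  =c_{d,q}\int\frac{|\hat\mu-\hat\nu|^2}{|\xi|^{d+q}}\,d\xi~.
\end{equation}
The usual energy distance is the case $q=1$. We equip $\calP_q$ with the
distance $\calE$. Finitely supported measures are dense, because the
expected squared distance between a measure and its $n$-point empirical
version is $O(1/n)$ \cite[Theorem~3.3]{bottou}. Gaussian mixtures are
therefore dense as well.

The \emph{critic} of a model $\mu$ and a target $\nu$ is the continuous
function
\[
  \varphi_{\mu,\nu}(x)=\int|x-y|^q\,d(\nu-\mu)(y)~.
\]
Expanding the square and applying the Cauchy--Schwarz inequality
respectively give
\begin{gather}
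  \calE(\mu',\nu)^2=\calE(\mu,\nu)^2+2\int\varphi_{\mu,\nu}\,d(\mu'-\mu)
     +\calE(\mu',\mu)^2~,\label{eq:expand}\\
  |\varphi_{\mu,\nu}(x)-\varphi_{\mu,\nu}(x')|
     \leq\sqrt2\,|x-x'|^{q/2}\,\calE(\mu,\nu)~.\label{eq:holder}
\end{gather}

\subsection{Local minima and descent flows}

The loss is convex along mixtures, but a learning algorithm that displaces
its samples continuously cannot in general follow a mixture
path~\cite[Section~6]{bottou}. The relevant notion of local minimum only
allows small displacements, as in~\cite{balague}. Write
$W_\infty(\mu,\mu')\leq\delta$ when $\mu$ and $\mu'$ have a coupling under
which $|x-x'|\leq\delta$ almost surely.

\begin{definition}
A measure $\mu\in\calP_q$ is a \emph{local minimum} for the target $\nu$ if
there is $\delta>0$ such that $\calE(\mu',\nu)\geq\calE(\mu,\nu)$ whenever
$W_\infty(\mu,\mu')\leq\delta$. It is \emph{spurious} if $\mu\neq\nu$.
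\end{definition}

When $q\geq1$, let $g(h)=q|h|^{q-2}h$ with $g(0)=0$, and define
$\nabla\varphi_{\mu,\nu}=g*(\nu-\mu)$ at every point.

\begin{definition}
A \emph{descent flow} for the target $\nu$ is a continuous curve
$(\mu_t)_{t\geq0}$ in $\calP_q$ such that $\calE(\mu_t,\nu)$ is
nonincreasing and $\mu_t$ is the law of $X_t$, where $X$ is a random locally
absolutely continuous path satisfying
$\dot X_t=-\nabla\varphi_{\mu_t,\nu}(X_t)$ for almost all $t$.
\end{definition}

This definition covers the gradient flow of finitely many particles. By the
superposition principle \cite[Theorem~8.2.1]{ags}, it also covers the
energy-dissipating solutions of the Wasserstein gradient flow equation
$\partial_t\mu=\mathrm{div}(\mu\nabla\varphi_{\mu,\nu})$. Our results hold
for every descent flow and do not depend on uniqueness.

\subsection{Three continuity properties}

\begin{lemma}\label{th:cont}
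Let $1\leq q<2$ and $\mu,\mu^\circ\in\calP_q$. The constants below depend on
neither measure.
\begin{itemize}[nosep]
\item[$i$)] If $\calE(\mu,\mu^\circ)\to0$, then $\mu\to\mu^\circ$ weakly.
\item[$ii$)] If $0<\ell<q/2$, then
  $\int|x|^\ell\,d(\mu-\mu^\circ)\leq C_\ell\,(1+\calE(\mu,\mu^\circ))$.
\item[$iii$)] If $0<\tau<1$ and
  $\omega_{\mu^\circ}(\tau)=\sup_x\int e^{-|x-y|^2/\tau}d\mu^\circ(y)$, then
  \[
    \sup_x|\nabla\varphi_{\mu,\mu^\circ}(x)|\leq
    C\big(\sqrt\tau+\omega_{\mu^\circ}(\tau)\big)+C_\tau\,\calE(\mu,\mu^\circ)~.
  \]
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:ed} and the Cauchy--Schwarz inequality, a Schwartz function $f$
and all its translates satisfy
$|\int f\,d(\mu-\mu^\circ)|\leq C_f\,\calE(\mu,\mu^\circ)$. This
implies~($i$). For ($ii$), use \eqref{eq:levy} with exponent $\ell$. The
frequencies $|\xi|\geq1$ contribute at most a constant. The other ones
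contribute $O(\calE(\mu,\mu^\circ))$ because
$\int_{|\xi|<1}|\xi|^{q-2\ell-d}d\xi<\infty$.

For ($iii$), let $n_\tau$ be the centered Gaussian density with covariance
$\tau^2I$. Since
$|g(h+u)-g(h)|\leq C\min(|u|^{q-1},|u|\,|h|^{q-2})$, separating the cases
$|h|\geq\sqrt\tau$ and $|h|<\sqrt\tau$ gives
\[
   |g-g*n_\tau|(h)\leq C\big(\sqrt\tau+e^{-|h|^2/\tau}\big)~.
\]
Convolve this bound with $\mu+\mu^\circ$, and observe that
$\omega_\mu(\tau)\leq\omega_{\mu^\circ}(\tau)+C_\tau\calE(\mu,\mu^\circ)$ by
the first sentence of the proof. The remaining term
$g*n_\tau*(\mu^\circ-\mu)=\nabla n_\tau*\varphi_{\mu,\mu^\circ}$ is at most
$C_\tau\calE(\mu,\mu^\circ)$ by~\eqref{eq:holder}.
\end{proof}

\section{Splitting unstable equilibria}
\label{sec:split}

We want a model whose mass lies entirely at strict local minima of its own
critic. This section constructs one for a class of kernels that have
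slightly more than three derivatives. Section~\ref{sec:traps} will show that
averaging $-|x-y|^q$ over spheres produces such a kernel.

\subsection{Admissible kernels}

Let $Z$ be an open half-space of $\R^m$ or the flat torus $\T^m$, with
$m\geq2$. Fix $3<p\leq4$ and let
\[
  \kappa(h)=|h|^p~~\text{if $p<4$},\qquad
  \kappa(h)=-|h|^4\log|h|~~\text{if $p=4$}.
\]
We write $\nabla_1$ and $\nabla_2$ for the gradients of a kernel in its two
arguments.

\begin{definition}\label{def:adm}
A symmetric kernel $K$ on $Z$ is \emph{admissible} if
\begin{itemize}[nosep]
\item[a)] it is smooth off the diagonal, and, near each point of the
  diagonal, $K(z,y)=S(z,y)+B(z,y)\,\kappa(z-y)$ with $S,B$ smooth and
  $B\neq0$;
\item[b)] the block matrix $\big(\nabla_1\nabla_2K(z_i,z_j)\big)_{i,j}$ is
  positive definite for all distinct $z_1,\dots,z_n$.
\end{itemize}
\end{definition}

Fix $0<\beta<p-3$. Both $\kappa$ and $K$ are locally of class $C^{3,\beta}$,
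and the derivatives of $\kappa$ of order at most three vanish at the origin.

Given a point $y\in Z$ and distinct \emph{nodes} $z_1,\dots,z_n\in Z$,
property (b) provides unique vectors $v_1,\dots,v_n$ such that the
\emph{potential}
\begin{equation}\label{eq:pot}
  \phi(z)=K(z,z_1)-K(z,y)+\sum_{j=1}^n v_j\cdot\nabla_2K(z,z_j)
\end{equation}
has a zero gradient at every node. This potential is locally $C^{2,\beta}$.
Its first two terms describe a unit of model mass that sits at $z_1$ instead
of $y$. Each remaining term is a dipole, which will stand for a model atom
with a target atom just next to it. The problem is to choose the nodes so
that all the Hessians $\nabla^2\phi(z_j)$ are positive definite.

\subsection{Splitting one node}

Given a unit vector $e$, we write symmetric matrices in blocks along
$\R e\oplus e^\perp$ and define
\begin{equation}\label{eq:R}
  H=\begin{pmatrix}a&b^\top\\ b&C\end{pmatrix},\qquad
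  R_eH=\begin{pmatrix}\eps_0\,a&\eps_0\,b^\top\\
                      \eps_0\,b&C-\gamma aI\end{pmatrix},
\end{equation}
with $\eps_0=(4-p)/2$ and $\gamma=(1-\eps_0)/(p-1)$. For small $\rho>0$, let
$\eps_\rho=\eps_0$ when $p<4$, and $\eps_\rho=1/(2\log(1/\rho))$ when $p=4$.

\begin{lemma}[Splitting]\label{th:split}
Let $K$ be admissible, let $z_*$ be a node with Hessian $H$, and let
$\phi^\rho$ be the potential obtained after adding the node $z_*+\rho e$. As
$\rho\to0$, the Hessians of $\phi^\rho$ at $z_*$ and at $z_*+\rho e$ both
have the form
\begin{equation}\label{eq:split}
  \begin{pmatrix}\eps_\rho\,(a+o(1))&\eps_\rho\,(b+o(1))^\top\\
      \eps_\rho\,(b+o(1))&C-\gamma aI+o(1)\end{pmatrix},
\end{equation}
and therefore converge to $R_eH$. The Hessians at the other nodes converge
to their former values.
\end{lemma}

Splitting along a direction of negative curvature thus shrinks this
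curvature and raises the curvature in all the orthogonal directions.

\begin{proof}
Let $z_\rho=z_*+\rho e$. There are vectors $w,u_1,\dots,u_n$ such that
\[
  \phi^\rho-\phi=w\cdot\big(\nabla_2K(\cdot,z_\rho)-\nabla_2K(\cdot,z_*)\big)
   +\sum_{j=1}^n u_j\cdot\nabla_2K(\cdot,z_j)~.
\]
The left-hand side has a zero gradient at the old nodes, where the first
term on the right has a gradient $O(\rho|w|)$ because $K$ is $C^3$. Property
(b) for the old nodes then gives $u_j=O(\rho|w|)$. The Hessians at the old
nodes other than $z_*$ therefore change by $O(\rho|w|)$.

We now compute the Hessian on the segment $[z_*,z_\rho]$. Let
$B_0=B(z_*,z_*)$ and write $K=S+B_0\kappa+(B-B_0)\kappa$. The third
derivatives of the last term are $O(\rho^{1+\beta})$ when both arguments lie
on the segment. The contributions of $S$ and of the $u_j$ to the Hessian are
$O(\rho|w|)$ and vary by $O(\rho^{1+\beta}|w|)$ along the segment. The old
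potential contributes $H+O(\rho^\beta)$.

To handle the term $B_0\kappa$, view $\kappa$ as a function of the radius
and let $f_1(t)=\kappa''(t)$ and $f_2(t)=\kappa'(t)/t$. With
$w=(w_1,w_\perp)$, we have for $t\geq0$
\[
  \partial_w\nabla^2\kappa(\pm te)=\pm
  \begin{pmatrix}f_1'(t)\,w_1&f_2'(t)\,w_\perp^\top\\
      f_2'(t)\,w_\perp&f_2'(t)\,w_1I\end{pmatrix}.
\]
Setting $g_i(t)=f_i'(t)+f_i'(\rho-t)$, we obtain, for $0\leq t\leq\rho$,
\begin{equation}\label{eq:seg}
  \nabla^2\phi^\rho(z_*+te)=\tilde H+B_0
  \begin{pmatrix}g_1(t)\,w_1&g_2(t)\,w_\perp^\top\\
      g_2(t)\,w_\perp&g_2(t)\,w_1I\end{pmatrix}
  +O\big(\rho^\beta(1+\rho|w|)\big),
\end{equation}
where $\tilde H=H+O(\rho|w|)$ does not depend on $t$. Call its blocks
$\tilde a,\tilde b,\tilde C$.

The function $g_i$ has mean $A_i=2f_i(\rho)/\rho$ on $[0,\rho]$ and takes
the value $f_i'(\rho)$ at both ends. With $L=\log(1/\rho)$, these quantities
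are:
\[
\begin{array}{c|cccc}
 &A_1&f_1'(\rho)&A_2&f_2'(\rho)\\ \hline
 p<4&2p(p{-}1)\rho^{p-3}&(1{-}\eps_0)A_1&2p\rho^{p-3}&(1{-}\eps_0)A_2\\
 p=4&\rho(24L-14)&\rho(24L-26)&\rho(8L-2)&\rho(8L-6)
\end{array}
\]
In both cases, $A_i/\rho\to\infty$, $1-f_i'(\rho)/A_i\sim\eps_\rho$, and
$f_2'(\rho)/A_1\to\gamma$.

Since $\nabla\phi^\rho$ vanishes at both ends of the segment, the first
column of \eqref{eq:seg} has mean zero. This first gives
$\min(A_1,A_2)\,|w|=O(1+\rho|w|)$, hence $\rho|w|\to0$. The claim about the
other nodes follows, as well as $\tilde H\to H$. The same equation then
gives
\[
  B_0A_1w_1=-\tilde a+O(\rho^\beta),\qquad
  B_0A_2w_\perp=-\tilde b+O(\rho^\beta)~.
\]
Substituting into \eqref{eq:seg} at $t=0$ and $t=\rho$, the three blocks of
the Hessian are, up to $O(\rho^\beta)$,
\[
  \Big(1-\frac{f_1'(\rho)}{A_1}\Big)\tilde a~,\qquad
  \Big(1-\frac{f_2'(\rho)}{A_2}\Big)\tilde b~,\qquad
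  \tilde C-\frac{f_2'(\rho)}{A_1}\,\tilde aI~.
\]
This is \eqref{eq:split} because $\rho^\beta=o(\eps_\rho)$.
\end{proof}

Splitting along a Hessian eigenvector is used in~\cite{liu} to escape from
equilibria. It has the opposite effect here because the target is adjusted
along with the model. The way we iterate it below is modeled on the
laminates of convex integration~\cite{muller}.

\subsection{Reaching positive definite Hessians}

Say that $H$ is \emph{ready} if there is a direction $e$ for which the
blocks \eqref{eq:R} satisfy
\begin{equation}\label{eq:ready}
  a>0\quad\text{and}\quad C-\gamma aI-\eps_0\,bb^\top\!/a\succ0~.
\end{equation}
The matrix in \eqref{eq:ready} is the limit of the Schur complement
of~\eqref{eq:split}. Splitting a node with a ready Hessian therefore
produces two positive definite Hessians when $\rho$ is small. This remains
true for $p=4$, although $R_eH$ is then singular.

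Let $\calG_0$ be the set of positive definite matrices, let $\calG_1$
contain $\calG_0$ and the ready matrices, and, for $l\geq1$, let
\[
  \calG_{l+1}=\calG_l\cup\{H:~R_eH\in\calG_l\text{ for some }e\}~.
\]
All these sets are open. The \emph{level} of $H$ is the least $l$ such that
$H\in\calG_l$.

\begin{lemma}\label{th:level}
Every symmetric matrix with a negative eigenvalue has a finite level.
\end{lemma}

\begin{proof}
We first check that a positive semidefinite matrix with a one-dimensional
kernel is ready. Let $e_1,\dots,e_m$ be an eigenbasis with eigenvalues
$0,\lambda_2,\dots,\lambda_m$, and take the oblique direction
$e=\cos t\,e_1+\sin t\,e_2$. Then $a=\lambda_2\sin^2t$, and the matrix in
\eqref{eq:ready} is
\[
  \mathrm{diag}\big((1-\eps_0)\lambda_2\cos^2t,\,\lambda_3,\dots,\lambda_m\big)
  -\gamma\lambda_2\sin^2t~I~,
\]
which is positive definite for small $t>0$.

Now let $H$ have a negative eigenvalue. Let $a$ be the negative eigenvalue
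closest to zero and let $e$ be a corresponding unit eigenvector. Then $b=0$
and
\[
  R_e^{\,j}H~\longrightarrow~
  H'=\begin{pmatrix}0&0\\0&C+\frac{|a|}{p-1}I\end{pmatrix}
  \qquad\text{as $j\to\infty$}.
\]
Since the sets $\calG_l$ are open, $H$ has a finite level if $H'$ does.
Since $p-1>1$, the negative eigenvalues of $C$ remain negative in $H'$,
whereas its other eigenvalues become strictly positive. Therefore $H'$ has a
one-dimensional kernel and one negative eigenvalue fewer than $H$. We
conclude by induction.
\end{proof}

\begin{theorem}\label{th:atoms}
For every admissible kernel $K$, there are finitely supported probability
measures $\bar\mu\neq\bar\nu$ on $Z$ such that the function
$\bar\varphi=\int K(\cdot,y)\,d(\bar\mu-\bar\nu)(y)$ has a zero gradient and
a positive definite Hessian at every atom of $\bar\mu$.
\end{theorem}

\begin{proof}
Start with a single node $z_1$ and $y=z_1+h$. Since $K$ is $C^3$, the
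condition $\nabla\phi(z_1)=0$ gives $v_1=h+O(|h|^2)$. Property (a) then
gives
\[
  \nabla^2\phi(z_1)=-B(z_1,z_1)\,\nabla^2\kappa(h)+O(|h|^2)~.
\]
The eigenvalues $f_1(|h|)$ and $f_2(|h|)$ of $\nabla^2\kappa(h)$ satisfy
$f_i(|h|)/|h|^2\to+\infty$ as $h\to0$. We can thus fix $h$ so that this
Hessian is definite. It then has a finite level by Lemma~\ref{th:level}.

As long as some node has a Hessian of level $l\geq1$, split it along the
direction that witnesses this level. By Lemma~\ref{th:split} and the
openness of the sets $\calG_l$, a small enough $\rho$ produces two Hessians
of level at most $l-1$ and does not increase the level at any other node.
The sum of $3^{\mathrm{level}}$ over the nodes decreases at each step. We
therefore end with nodes $z_1,\dots,z_n$ and vectors $v^*=(v_j^*)$ for which
all the Hessians are positive definite.

It remains to replace the dipoles by pairs of atoms. Let $\phi_{\eta,v}$ be
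obtained by replacing each dipole term of \eqref{eq:pot} with
\[
  \int_0^1v_j\cdot\nabla_2K(z,z_j-\tau\eta v_j)\,d\tau
  =\frac{K(z,z_j)-K(z,z_j-\eta v_j)}{\eta}~.
\]
The integral form shows that the map
$(\eta,v)\mapsto(\nabla\phi_{\eta,v}(z_i))_i$ is $C^1$ near $(0,v^*)$, and
that the Hessians $\nabla^2\phi_{\eta,v}(z_i)$ are continuous there. This
map vanishes at $(0,v^*)$, where its Jacobian in $v$ is the invertible
matrix of property~(b). The implicit function theorem provides $\eta>0$ and
$v$ such that $\phi_{\eta,v}$ has zero gradients and positive definite
Hessians at all the nodes. Take
\[
  \bar\mu=\frac{\eta\,\delta_{z_1}+\sum_j\delta_{z_j}}{n+\eta}~,\qquad
  \bar\nu=\frac{\eta\,\delta_{y}+\sum_j\delta_{z_j-\eta v_j}}{n+\eta}~.
\]
Then $\bar\varphi$ is a positive multiple of $\phi_{\eta,v}$. In particular
it is not zero, so $\bar\mu\neq\bar\nu$.
\end{proof}

\section{Traps}
\label{sec:traps}

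\subsection{From atoms to spheres}

\begin{proposition}\label{th:spheres}
Assume $d+q>5$. There are measures $\mu^*\neq\nu^*$ on $\R^d$, both finite
mixtures of uniform distributions on spheres of dimension two or three, and
constants $c,\delta>0$ with the following property. Let $S_1,\dots,S_n$ be
the spheres that carry $\mu^*$ and let $d_j=\dist(\cdot,S_j)$. The tubes
$N_j=\{d_j\leq2\delta\}$ are disjoint, the functions $d_j^2$ and
$\varphi^*=\varphi_{\mu^*,\nu^*}$ are $C^2$ near $N_j$, the critic
$\varphi^*$ takes a constant value $c_j$ on $S_j$, and
\begin{equation}\label{eq:well}
  \varphi^*\geq c_j+c\,d_j^2\,,\qquad
  \nabla\varphi^*\cdot\nabla d_j\geq c\,d_j
  \qquad\text{on $N_j\setminus S_j$}~.
\end{equation}
\end{proposition}

\begin{proof}
Let $k=3$ if $q\leq1$ and $k=2$ if $q>1$. Then $p=k+q$ belongs to $(3,4]$,
and the assumption $d+q>5$ means that $m=d-k\geq2$. Write
$\R^d=\R^{m-1}\times\R^{k+1}$ and $\pi(x',x'')=(x',|x''|)$. For $z$ in the
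half-space $Z=\{z_m>0\}$, let $\sigma_z$ be the uniform distribution on the
$k$-sphere $\pi^{-1}(z)$. We claim that
\[
  K(z,y)=-\iint|x-\tilde x|^q\,d\sigma_z(x)\,d\sigma_y(\tilde x)
\]
is admissible.

Let $D=|z-y|^2+4z_my_m$ and $\zeta=|z-y|^2/D$. Under
$\sigma_z\otimes\sigma_y$, we have $|x-\tilde x|^2=D-4z_my_mV$, where $V$
follows the distribution $\mathrm{Beta}(k/2,k/2)$. Euler's integral gives
\[
  K(z,y)=-D^{q/2}~{}_2F_1\big({-\tfrac q2},\tfrac k2;\,k;\,1-\zeta\big)~.
\]
This is smooth off the diagonal. The third parameter exceeds the sum of the
first two by $p/2$, and neither of the first two is a nonpositive integer.
By the connection formulas \cite[15.8.4 and 15.8.10]{dlmf}, the
hypergeometric factor equals $F_0(\zeta)+\zeta^{p/2}F_1(\zeta)$ when $p<4$,
and $F_0(\zeta)+\zeta^2\log\zeta\,F_1(\zeta)$ when $p=4$, with $F_0,F_1$
analytic near zero and $F_1(0)\neq0$. This proves property~(a).

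For property (b), take distinct $z_j$ and vectors $v_j$ that are not all
zero. As $\eta\to0$, the squared norm \eqref{eq:ed} of
$\eta^{-1}\sum_j(\sigma_{z_j}-\sigma_{z_j-\eta v_j})$ converges to
$\sum_{i,j}v_i^\top\nabla_1\nabla_2K(z_i,z_j)\,v_j$. The Fourier transforms
of these measures converge pointwise to that of the nonzero compactly
supported distribution
$f\mapsto\sum_jv_j\cdot\nabla_z(\int f\,d\sigma_z)|_{z=z_j}$. By Fatou's
lemma, the limit of the squared norms is strictly positive.

Now apply Theorem~\ref{th:atoms} and let $\mu^*=\int\sigma_z\,d\bar\mu(z)$
and $\nu^*=\int\sigma_z\,d\bar\nu(z)$. By rotation invariance,
$\varphi^*=\bar\varphi\circ\pi$ on $\pi^{-1}(Z)$. Moreover
$d_j(x)=|\pi(x)-z_j|$, and the Jacobian of $\pi$ has orthonormal rows.
Inequalities \eqref{eq:well} then follow from Taylor expansions of
$\bar\varphi$ and $\nabla\bar\varphi$ at the atoms $z_j$ of $\bar\mu$.
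\end{proof}

\begin{example}
For the energy distance in $\R^5$, we have $m=2$, $p=4$, $\eps_0=0$ and
$\gamma=1/3$. Splitting along the two eigenvectors in turn transforms a
negative definite Hessian as in
\[
  \mathrm{diag}(-1,-3)~\longrightarrow~\mathrm{diag}(0,-\tfrac83)
  ~\longrightarrow~\mathrm{diag}(\tfrac89,0)~.
\]
The last matrix is ready. Three rounds of splitting are thus sufficient, and
$\mu^*$ needs at most eight spheres.
\end{example}

\subsection{Robustness}

The next definition isolates what is needed for the equilibrium to survive
perturbations that have no symmetry.

\begin{definition}\label{def:trap}
Let $\mu^\circ,\nu^\circ$ be compactly supported probability measures with
critic $\varphi^\circ$. Assume that $\mu^\circ$ is carried by finitely many
compact sets $S_j$, that the tubes $N_j=\{d_j\leq2\delta\}$ are disjoint,
and that $d_j^2$ is $C^1$ near $N_j$. The pair $(\mu^\circ,\nu^\circ)$ is a
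\emph{trap} of radius $r>0$ if $\calE(\mu^\circ,\nu^\circ)\geq3r$, if
\begin{equation}\label{eq:slack}
  \int\varphi^\circ d\mu^\circ-\sum_j\mu^\circ(N_j)\min_{N_j}\varphi^\circ
  \leq r^2/8~,
\end{equation}
and if, whenever $\calE(\mu,\mu^\circ)\leq r$ and
$\calE(\nu,\nu^\circ)\leq r$,
\begin{itemize}[nosep]
\item[a)] all the minimizers of $\varphi_{\mu,\nu}$ on $N_j$ satisfy
  $d_j<\delta$;
\item[b)] in the case $q\geq1$, we have
  $\nabla\varphi_{\mu,\nu}\cdot\nabla d_j>0$ wherever
  $\delta\leq d_j\leq2\delta$.
\end{itemize}
\end{definition}

\begin{proposition}\label{th:trap}
For every trap of radius $r$, there is $\eps>0$ such that the following
holds for all targets satisfying $\calE(\nu,\nu^\circ)<\eps$.
\begin{itemize}[nosep]
\item[$i$)] There is a local minimum $\mu$ with $\calE(\mu,\nu)\geq r$.
\item[$ii$)] If $q\geq1$, every descent flow with
  $\calE(\mu_0,\mu^\circ)<\eps$ satisfies $\calE(\mu_t,\nu)\geq r$ for all
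  $t\geq0$.
\end{itemize}
\end{proposition}

The convexity of the loss along mixtures is what closes the trap. As long as
the tubes keep their mass, it prevents the model from drifting away from
$\mu^\circ$. As long as the model does not drift, the tubes keep their mass.

\begin{proof}
Let $E=\calE(\mu^\circ,\nu^\circ)$ and $\eps\leq r$. By the triangle
inequality, any $\mu$ within distance $r$ of $\mu^\circ$ satisfies
$\calE(\mu,\nu)\geq r$.

($i$) Let $\calM$ be the set of probability measures that give the mass
$\mu^\circ(N_j)$ to each $N_j$. This set is convex and weakly compact, so
the loss has a minimizer $\mu$ on $\calM$. Comparing with $\mu^\circ$ gives
$\calE(\mu,\nu^\circ)\leq E+2\eps$. By \eqref{eq:expand}
and~\eqref{eq:slack},
\[
  \calE(\mu,\mu^\circ)^2\leq(E+2\eps)^2-E^2+r^2/4\leq r^2
\]
for small $\eps$. Applying \eqref{eq:expand} along mixtures inside $\calM$
shows that $\int\varphi_{\mu,\nu}\,d(\mu'-\mu)\geq0$ for all
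$\mu'\in\calM$. The restriction of $\mu$ to $N_j$ is thus carried by the
minimizers of $\varphi_{\mu,\nu}$ on $N_j$, where $d_j<\delta$. Every $\mu'$
with $W_\infty(\mu,\mu')\leq\delta$ then belongs to $\calM$, and $\mu$ is a
local minimum.

($ii$) Suppose that there is a first time $T$ at which
$\calE(\mu_T,\mu^\circ)=r$. Below, $o(1)$ denotes quantities that vanish
with $\eps$, uniformly in the target, the flow, and $T$. Let $\Omega_j$ be
the event $d_j(X_0)<\delta$. By Lemma~\ref{th:cont}.$i$, its probability is
$\mu^\circ(N_j)+o(1)$, and the event $\Omega'$ that no $\Omega_j$ occurs has
probability $o(1)$. By condition (b), $d_j(X_t)$ decreases whenever it lies
in $[\delta,2\delta]$ and $t\leq T$. Therefore $X_T\in N_j$ on $\Omega_j$.

Since $\mu^\circ-\nu^\circ$ has compact support and zero mass,
$|\varphi^\circ(x)|\leq C(1+|x|^{q-1})$. Choose $\ell$ with $q-1<\ell<q/2$.
Lemma~\ref{th:cont}.$ii$ bounds the moment of order $\ell$ of $X_T$, and
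H\"older's inequality gives
$\mathbb{E}[\,|\varphi^\circ(X_T)|\,1_{\Omega'}]=o(1)$. Together with
\eqref{eq:slack}, this shows that
\[
  \int\varphi^\circ\,d(\mu_T-\mu^\circ)\geq-r^2/8-o(1)~.
\]
Since the loss is nonincreasing, $\calE(\mu_T,\nu^\circ)\leq E+3\eps$.
Identity \eqref{eq:expand} now gives
\[
  r^2=\calE(\mu_T,\mu^\circ)^2\leq(E+3\eps)^2-E^2+r^2/4+o(1)~,
\]
which is impossible for small $\eps$. The flow therefore remains within
distance $r$ of $\mu^\circ$.
\end{proof}

\subsection{Failure of global convergence}

\begin{theorem}\label{th:main}
Assume $0<q<2$ and $d+q>5$. There is an open and dense subset of $\calP_q$
in which every target $\nu$ has the following properties.
\begin{itemize}[nosep]
\item[$i$)] The loss $\calE(\cdot,\nu)$ has a spurious local minimum.
\item[$ii$)] If $q\geq1$, there is a nonempty open set of initial conditions
  from which every descent flow satisfies $\inf_t\calE(\mu_t,\nu)>0$.
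\end{itemize}
\end{theorem}

Both open sets contain Gaussian mixtures. The second one also contains
configurations of $N$ distinct particles for all large $N$. Convergence is
therefore restored neither by assuming smooth positive densities nor by
adding particles.

\begin{proof}
Let $\nu_0=\sum_iw_i\delta_{x_i}$ be finitely supported, with distinct $x_i$
and $w_i>0$. We place distant copies of the pair given by
Proposition~\ref{th:spheres},
\[
  \mu_R=\sum_iw_i\,\mu^*(\cdot-Rx_i)~,\qquad
  \nu_R=\sum_iw_i\,\nu^*(\cdot-Rx_i)~,
\]
and show that they form a trap for the translated tubes when $R$ is large.

Since $\mu^*-\nu^*$ has zero mass, $|\nabla\varphi^*(x)|=O(|x|^{q-2})$ at
infinity. On a ball of fixed radius that contains the $i$-th copy and its
tubes, the critic $\varphi_R=\varphi_{\mu_R,\nu_R}$ therefore differs from
$w_i\varphi^*(\cdot-Rx_i)$ by a function with gradient $O(R^{q-2})$. It
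follows that the left-hand side of \eqref{eq:slack} is $O(R^{q-2})$, and
that
\[
  \calE(\mu_R,\nu_R)^2=\int\varphi_R\,d(\mu_R-\nu_R)
  ~\longrightarrow~\calE(\mu^*,\nu^*)^2\sum_iw_i^2>0~.
\]
Now let $\mu$ and $\nu$ be within distance $r$ of $\mu_R$ and $\nu_R$, and
write
\[
  \varphi_{\mu,\nu}=\varphi_R+\varphi_{\mu,\mu_R}-\varphi_{\nu,\nu_R}~.
\]
By \eqref{eq:holder}, the last two terms oscillate by $O(r)$ on each tube.
When $q\geq1$, Lemma~\ref{th:cont}.$iii$ shows that their gradients tend to
zero with $r$, uniformly in $x$ and $R$. Indeed
$\omega_{\mu_R}\leq\omega_{\mu^*}$ and $\omega_{\nu_R}\leq\omega_{\nu^*}$,
and these bounds vanish as $\tau\to0$ because $\mu^*$ and $\nu^*$ have no
atoms. In view of \eqref{eq:well}, all the conditions of
Definition~\ref{def:trap} hold if we first take $r$ small and then $R$
large.

By Proposition~\ref{th:trap}, properties ($i$) and ($ii$) hold for all
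targets in a neighborhood of $\nu_R$. Dilations multiply $\calE$ by a
constant, preserve local minima, and preserve descent flows up to a change
of time scale. These properties thus also hold in a neighborhood of the
image of $\nu_R$ by $x\mapsto x/R$. This image converges to $\nu_0$ as
$R\to\infty$, and the measures $\nu_0$ are dense.
\end{proof}

These local minima can miss an entire mode of the data. Let $\upsilon_L$ be
the uniform distribution on the sphere $\{|x|=L\}$ of $\R^d$.

\begin{theorem}\label{th:drop}
Assume $d+q>5$. There is $\eta>0$ such that, for all large $L$, the target
$\nu=(1-\eta)\nu^*+\eta\upsilon_L$ has a local minimum supported by the
fixed compact set $\bigcup_jN_j$.
\end{theorem}

\begin{proof}
The function $x\mapsto\int|x-y|^q\,d\upsilon_L(y)$ has a zero gradient at
the origin and a Hessian $O(L^{q-2})$ on bounded sets. Therefore
$\psi=\eta\,\varphi_{\nu^*,\upsilon_L}$ oscillates by at most $C\eta$ on
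$\bigcup_jN_j$, with $C$ independent of large $L$. Let $\mu$ minimize the
loss over the set $\calM$ of probability measures that give the mass
$\mu^*(N_j)$ to each $N_j$. Since $\varphi_{\mu^*,\nu}=\varphi^*+\psi$,
comparing $\mu$ with $\mu^*$ in \eqref{eq:expand} and using \eqref{eq:well}
gives
\[
  \calE(\mu,\mu^*)^2\leq-2\int(\varphi^*+\psi)\,d(\mu-\mu^*)\leq2C\eta~.
\]
By \eqref{eq:holder}, the function
$\varphi_{\mu,\nu}-\varphi^*=\varphi_{\mu,\mu^*}+\psi$ oscillates by
$O(\sqrt\eta)$ on the tubes. For small $\eta$, the minimizers of
$\varphi_{\mu,\nu}$ on $N_j$ therefore satisfy $d_j<\delta$, and we conclude
as in Proposition~\ref{th:trap}.$i$.
\end{proof}

\subsection{Sobolev discrepancies}

The $\dot H^{-s}$ discrepancy on $\T^d$ is the MMD of the kernel $K_s$ whose
Fourier coefficients are $|2\pi\xi|^{-2s}$ for $\xi\neq0$. Its gradient flow
is
\begin{equation}\label{eq:sob}
  \partial_t\mu=\mathrm{div}\big(\mu\,\nabla K_s*(\mu-\nu)\big)~.
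\end{equation}
For smooth data and $s\geq1$, this equation has a unique maximal solution.
This solution is smooth, dissipates the loss, and is global when
$s\geq d/2+1$ \cite[Proposition~1.1 and equation~(1.6)]{chizat}. The next
result shows that the locality assumption discussed in
\cite[Remark~1.5]{chizat} cannot be removed.

\begin{theorem}\label{th:torus}
Let $d\geq2$ and $5/2<s\leq d/2+2$. There are smooth and strictly positive
densities $\mu_0,\nu$ on $\T^d$ for which the solution of \eqref{eq:sob} is
global and satisfies $\inf_t\|\mu_t-\nu\|_{\dot H^{-s}}>0$.
\end{theorem}

\begin{proof}
Let $m=\lceil2s\rceil-4$, so that $2\leq m\leq d$ and $p=2s-m\in(3,4]$. A
solution on $\T^m$ is global because $s>m/2+1$. It extends to a solution on
$\T^d$ that is constant in the other variables and has the same loss. We can
therefore work on $\T^m$.

Let $\chi$ be a smooth function on $\R^m$ that vanishes near the origin and
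equals one for $|\xi|\geq1$. By Poisson summation, $K_s$ is the
periodization of the inverse Fourier transform of
$\chi(\xi)|2\pi\xi|^{-m-p}$. This transform is smooth and rapidly
decreasing, with all its derivatives, away from the origin. It differs from
a nonzero multiple of $\kappa$ by a smooth function, because $\hat\kappa$ is
a nonzero multiple of $|\xi|^{-m-p}$ for $\xi\neq0$. This proves property
(a) of Definition~\ref{def:adm}. Property (b) holds because the Fourier
coefficients of $K_s$ are positive at all nonzero frequencies.

Take the measures $\bar\mu,\bar\nu$ of Theorem~\ref{th:atoms}, let the $S_j$
be the atoms of $\bar\mu$, and let $\calE$ now denote the $\dot H^{-s}$
distance. Then \eqref{eq:expand} and \eqref{eq:well} hold for the critic
$K_s*(\mu-\nu)$. Since $\sum_{\xi\neq0}|\xi|^{2-2s}<\infty$, the
Cauchy--Schwarz inequality gives
$\|K_s*(\mu-\mu')\|_{C^1}\leq C\calE(\mu,\mu')$. The pair
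$(\bar\mu,\bar\nu)$ is therefore a trap for small $r$, including
condition~(b). The proof of Proposition~\ref{th:trap}.$ii$ applies, without
the moment estimate since the critic is bounded. Finally, applying the heat
semigroup to $\bar\mu$ and $\bar\nu$ for a short time gives smooth positive
densities within distance $\eps$ of these measures.
\end{proof}

\section{What a local minimum cannot miss}
\label{sec:coverage}

We return to $\R^d$ with $d\geq2$. Let $\alpha=2-q$ and define
\[
  U^\mu(x)=\int|x-y|^{-\alpha}\,d\mu(y)~,\qquad
  \Gamma=\begin{cases}1&\text{if $d+q\leq4$},\\
     2^{\alpha/2}&\text{otherwise}.\end{cases}
\]
The potential $U^\mu(x)$ measures, at all scales, how much mass $\mu$ places
near $x$.

\begin{theorem}\label{th:cover}
Let $\mu$ be a local minimum for a target $\nu\in\calP_q$ such that $U^\nu$
is finite and continuous.
\begin{itemize}[nosep]
\item[$i$)] We have $U^\mu\leq\Gamma\,U^\nu$ everywhere.
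\item[$ii$)] If $\supp\mu$ has a finite diameter $D$, then, for all $L>0$,
\[
  \nu\big\{y:\dist(y,\supp\mu)\leq L\big\}\geq\frac{1-(D/L)^\alpha}{\Gamma}~.
\]
\end{itemize}
\end{theorem}

The assumption on $\nu$ holds for bounded densities and for the targets of
Theorem~\ref{th:drop}. Result ($i$) means that a local minimum cannot
collapse onto a place where the data is not concentrated. Result ($ii$)
means that the fraction $\eta$ in Theorem~\ref{th:drop} is at most
$1-1/\Gamma$. For the energy distance, this bound is zero when $d\leq3$, and
is less than $30\%$ in every dimension.

The proof relies on the following maximum principle.

\begin{lemma}\label{th:max}
If a finite positive measure $\lambda$ with compact support satisfies
$U^\lambda\leq1$ on its support, then $U^\lambda\leq\Gamma$ everywhere.
\end{lemma}

\begin{proof}
When $d+q\leq4$, that is, $d-2\leq\alpha<d$, this is Frostman's maximum
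principle \cite[Theorem~1.10]{landkof}. In the other case, we adapt the
weighting and symmetrization argument used by Lieb~\cite{lieb} and
Nam~\cite{nam} to bound the charge of an atom. After a translation, it is
enough to bound $U^\lambda(0)$ when $0\notin\supp\lambda$.

Let $u=|x|^2$, $v=|y|^2$ and $0<t<1$. Since
$u+v-2t\,x\cdot y\geq t|x-y|^2$,
\[
  t^{-\alpha/2}\Big(\frac1u+\frac1v\Big)|x-y|^{-\alpha}
  ~\geq~\frac{u+v}{uv}\,(u+v-2t\,x\cdot y)^{-\alpha/2}
  ~=~\sum_{j\geq0}\frac{b_j\,(x\cdot y)^j}{uv\,(u+v)^{j-1+\alpha/2}}~,
\]
with $b_0=1$ and $b_j>0$. The series converges uniformly on the support.
Its terms with $j\geq1$ are positive definite kernels, because negative
powers of $u+v$ are mixtures of the kernels $e^{-\tau u}e^{-\tau v}$. We
integrate against $\lambda\otimes\lambda$, drop these terms, and let
$t\to1$. Using $U^\lambda\leq1$ on the left, and the concavity inequality
$(u+v)^{1-\alpha/2}\geq2^{-\alpha/2}(u^{1-\alpha/2}+v^{1-\alpha/2})$ on the
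right, we obtain
\[
  2\int\frac{d\lambda}{u}
  ~\geq~\iint\frac{(u+v)^{1-\alpha/2}}{uv}\,d\lambda\,d\lambda
  ~\geq~2^{1-\alpha/2}\,U^\lambda(0)\int\frac{d\lambda}{u}~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cover}]
We first derive a second-order condition, following~\cite{balague}. Let
$x\in\supp\mu$, let $h$ be a small vector, and let
$\varphi=\varphi_{\mu,\nu}$. Translate by $h$ a vanishing fraction of the
mass of a ball $A$ centered at $x$. Identity \eqref{eq:expand} gives
$\int_A(\varphi(\cdot+h)-\varphi)\,d\mu\geq0$. Shrinking the ball shows that
$x$ is a local minimizer of $\varphi$. In the sense of distributions,
$\Delta\varphi=q(d+q-2)(U^\nu-U^\mu)$. If we had $U^\mu(x)>U^\nu(x)$, the
lower semicontinuity of $U^\mu$ would make $\varphi$ strictly superharmonic
near $x$, which is impossible at a local minimizer. Therefore
\begin{equation}\label{eq:second}
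  U^\mu\leq U^\nu\quad\text{on $\supp\mu$}~.
\end{equation}
In particular, neither $\mu$ nor $\nu$ has atoms.

Let $A\subset\supp\mu$ be compact with $\mu(A)>0$, and let $f$ be positive
and continuous on $A$. The functional
$\int U^\lambda d\lambda-2\int f\,d\lambda$ is weakly lower semicontinuous
and coercive on the positive measures on $A$. Let $\lambda$ be a minimizer.
By \eqref{eq:second}, $U^\mu$ is bounded on $A$, so we can perturb $\lambda$
by adding small multiples of restrictions of $\mu|_A$. This shows that
$U^\lambda\geq f$ $\mu$-almost everywhere on $A$. Subtracting restrictions
of $\lambda$ shows that $U^\lambda\leq f$ $\lambda$-almost everywhere, hence
on $\supp\lambda$ by lower semicontinuity. Using \eqref{eq:second} again,
\begin{equation}\label{eq:dual}
  \int_Af\,d\mu\leq\int U^\lambda d\mu=\int U^\mu d\lambda
  \leq\int U^\nu d\lambda=\int U^\lambda d\nu~.
\end{equation}

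($i$) By translation, it is enough to consider the origin. Take $A$ not
containing $0$ and $f(x)=|x|^{-\alpha}$. Let $\lambda'$ be the image of
$f\lambda$ by the inversion $x\mapsto x/|x|^2$. Then
$U^{\lambda'}(y/|y|^2)=|y|^\alpha U^\lambda(y)$ for all $y\neq0$. Applying
Lemma~\ref{th:max} to $\lambda'$ gives
$U^\lambda(y)\leq\Gamma|y|^{-\alpha}$. The right-hand side of
\eqref{eq:dual} is thus at most $\Gamma U^\nu(0)$. We conclude by letting
$A$ increase to $\supp\mu\setminus\{0\}$.

($ii$) Take $A=\supp\mu$ and $f=1$. Since $U^\lambda\leq1$ on
$\supp\lambda$, the total mass of $\lambda$ is at most $D^\alpha$. Hence
$U^\lambda\leq(D/L)^\alpha$ at distances greater than $L$ from $A$. At the
other points, $U^\lambda\leq\Gamma$ by Lemma~\ref{th:max}. Inserting both
bounds into \eqref{eq:dual} gives the result.
\end{proof}

\begin{remark}
The condition $d+q>5$ comes from two requirements of
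Section~\ref{sec:split}. We need $p>3$ so that a dipole has a continuous
Hessian, and $m\geq2$ so that a node can be split obliquely. The energy
distance in dimension four leads to $m=2$ and $p=3$, where replacing a
dipole by two atoms perturbs the Hessian as much as the splitting does. We
do not know whether spurious local minima exist when $4<d+q\leq5$, nor
whether $\Gamma$ is the best constant in Theorem~\ref{th:cover}.
\end{remark}

\section{Conclusion}

The gradient flow of the energy distance is not globally convergent in
dimensions five and higher. Traps exist for an open and dense set of targets
and capture smooth models as well as arbitrarily large particle systems. On
the other hand, every local minimum obeys a coverage guarantee that does not
degrade with the dimension. Our initial conditions are chosen as a function
of the target, and the proof gives no useful lower bound on the size of
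their basin. Whether a flow started from a standard Gaussian can be captured
by such a trap remains open.

\end{document}
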